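# The Price of Dominance: A Square-Root Law for Coordinating Independent Stochastic Dynamic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-shot market, the Vickrey-Clarke-Groves (VCG) mechanism makes truth-telling dominant at no cost in social welfare. Ma and Kumar asked how dominance can be obtained when the agents are general stochastic dynamic systems. We give such a mechanism and show that its worst-case welfare loss has the smallest possible order.

We consider $N$ agents with independent noises over $T$ time steps. Their controls are unconstrained scalars that must sum to zero at every time. Their utilities lie between two concave quadratics in the controls, and optimal responses to prices exist. Otherwise their dynamics, utilities and noise laws are arbitrary and private. Our mechanism holds about $\sqrt N$ agents in reserve, makes truth-telling by the rest weakly dominant against all history-dependent strategies, and loses $O(T\sqrt N)$ in welfare.

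No mechanism, randomized or not, improves this order. For a market of scalar Linear-Quadratic-Gaussian (LQG) agents whose drifts and input gains are private, however slightly, the least possible loss is $(1+o(1))\,T\sqrt{N/(2\pi)}$. If the dispatch is public, a loss of order $\sqrt N$ is also unavoidable for identical vector LQG agents with known parameters that satisfy a rank condition.

## I. Introduction

An Independent System Operator (ISO) must balance generation and consumption using information that only the market participants possess. In a static market, VCG payments [3] make it optimal for each agent to disclose this information whatever the others do, and the resulting dispatch is efficient. When information arrives over time, dominance is much harder to obtain. Today's truthful bid must remain optimal even if the other agents are going to lie tomorrow, and even if their lies depend on today's dispatch.

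Ma and Kumar [1], [2] proposed a layered VCG mechanism for LQG agents with known parameters. Their notion of dominance is defined by backward induction, so each agent assumes that all later bids will be rational. They left open the construction of a dominant-strategy mechanism for general stochastic systems, and conjectured in [2] that their efficient construction has no general counterpart. They also doubted that the state equations of LQG agents could be elicited along with the states.

We determine how much welfare dominance costs. For independent agents with unconstrained controls, under the regularity condition of Definition 1, we prove the following.

1. One mechanism makes truth-telling of models and states dominant, balances the system exactly, and loses $O(T\sqrt N)$. The loss per agent therefore vanishes. No linearity, concavity or prior over models is needed (Theorem 1).
2. In a scalar LQG market with private state equations, every dominant-strategy mechanism loses at least $(1-o(1))\,T\sqrt{N/(2\pi)}$. This holds even if truth-telling only has to withstand opponents who add a constant to their noise reports (Theorem 2). A mechanism with confidential bids attains the constant (Theorem 4).
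3. For identical vector LQG agents with known parameters that satisfy a rank condition, the least loss under public dispatch is $\Theta(\sqrt N)$ (Theorem 3).

The square root arises as follows. At each step, new disturbances create an imbalance of order $\sqrt N$. An efficient dispatch spreads it over all agents, and with quadratic costs the total cost is $O(1)$. We show that in the markets above, dominance lets an agent share tomorrow's imbalance only to the extent that its demand is ignored today. The cost of a share then becomes linear in its size, so spreading the imbalance thinly no longer helps.

Section II reviews earlier work and Section III states the problem. Section IV gives the general mechanism, Section V the lower bounds, and Section VI the mechanism with the optimal constant. Section VII concludes.

## II. Related Works

Bergemann and Välimäki [4], Athey and Segal [5], and Cavallo et al. [6] construct efficient dynamic mechanisms in which truth-telling is an equilibrium. Ieong et al. [7] do so for two-stage problems and give formal evidence that stronger implementations of the efficient rule cannot be expected. Singhal et al. [8] apply that framework to electricity markets and note that dominance is not achievable there. Csóka et al. [9] guarantee each truthful agent an expected utility whatever the others do, which does not make truth-telling a best response to all their strategies. Satchidanandan and Dahleh [10] obtain dominance in repeated two-stage games for long-run average payoffs, against opponents who avoid bankruptcy. Zhang and Vasal [11] obtain dominance in the limit of infinitely many agents.

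Several of our tools are known. The relaxation in Section IV is standard for weakly coupled dynamic programs [12], and the price update comes from online optimization in random order [13], [14]. The gradient condition behind Lemma 1 goes back to Rochet [15]. Its conflict with multidimensional information drives the impossibility theorems for static interdependent values in [16], [17]. In our setting the future bids of the others play the role of the interdependent signals. Section VI uses Myerson's payment formula [18], inverse-probability weights of the kind used for payments in [19], and lump sums in the spirit of [9].

We know of no earlier work that finds the optimal order, or a leading constant, for the welfare cost of exact dominance among stochastic dynamic agents under a balance constraint.

## III. The Dynamic Stochastic Problem

There are $N\ge3$ agents and times $t=0,\dots,T-1$. Agent $i$ consumes $u_i(t)\in\mathbb R$, with negative values meaning generation. It earns $F_{i,t}(x_i(t),u_i(t))$, and its state evolves as
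$$x_i(t+1)=g_{i,t}(x_i(t),u_i(t),w_i(t)).$$
At time $t$ it privately observes $\omega_i(t)$, where $\omega_i(0):=x_i(0)$ and $\omega_i(t):=w_i(t-1)$. States and noises lie in arbitrary Borel spaces, so they can carry private parameters. The sequences $\omega_1,\dots,\omega_N$ are independent.

The *model* of agent $i$ consists of $F_i$, $g_i$ and the law of $\omega_i$. Substituting the state equation, we write its total utility as $J_i(u_i,\omega_i)$ with $u_i\in\mathbb R^T$. A *policy* chooses $u_i(t)$ as a measurable function of $\omega_i(0),\dots,\omega_i(t)$.

**Definition 1** (Regular agents). Let $K\ge1$. Agent $i$ is *$K$-regular* if two conditions hold. First, there is $\xi_i=\xi_i(\omega_i)\ge0$ with $\mathbb E\xi_i\le KT$ such that
$$-\xi_i-K|u|^2\le J_i(u,\omega_i)\le \xi_i-|u|^2/K\quad\text{for all }u\in\mathbb R^T.\tag{1}$$
Second, for every price vector $\lambda\in\mathbb R^T$, some policy attains
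$$V_i(\lambda):=\max\ \mathbb E[J_i(u_i,\omega_i)-\lambda\cdot u_i].\tag{2}$$

The LQG agents of [1] are regular for some $K$. The definition also admits nonlinear dynamics and nonconcave utilities.

In a *mechanism*, the ISO collects bids before time $0$ and after each observation, and may toss coins. It sets the dispatch $U(t):=(u_1(t),\dots,u_N(t))$ subject to
$$\sum_i u_i(t)=0\quad\text{for all }t\text{ and all bids},\tag{3}$$
and it collects payments. The *net utility* of agent $i$ is $J_i-p_i$, where $p_i$ is its total payment. Each agent sees its own controls. The dispatch is *public* if every agent sees $U(t)$ before time $t+1$.

A mechanism prescribes a strategy for each agent, which we call truth-telling. In our mechanisms this name is literal. The lower bounds allow any message spaces and any prescribed strategies.

**Definition 2** (Dominance). Truth-telling is *optimal* for agent $i$ against a strategy profile of the other agents if no strategy gives it a larger expected net utility. It is *dominant* if it is optimal for every agent against every such profile, including history-dependent ones.

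This is weak dominance, and we do not require uniqueness. So that the comparison makes sense, we consider only profiles under which $J_i$ and each payment of agent $i$ have finite means. We require mechanisms to have this property under truth-telling and under the biased bids of Section V. Finite variances under truth-telling are enough for this.

Let $SW^*$ be the supremum of $\mathbb E\sum_iJ_i$ over control laws that satisfy (3) and use all agents' observations to date. The *loss* of a mechanism is $SW^*$ minus its expected social welfare under truth-telling.

## IV. The Reserve Mechanism

Here the ISO knows only $K$. It names any $M:=\lceil\sqrt N\rceil$ agents as the reserve, and they submit no bids. The other $n:=N-M$ agents are called *priced*. Note that $M\le2\sqrt N$ and $N\le3n$.

Before time $0$, the priced agents simultaneously bid $K$-regular models. The ISO puts them in a uniformly random order $i_1,\dots,i_n$ and sets $\lambda_1:=0$. For $k=1,\dots,n$, it selects an optimal policy at price $\lambda_k$ for the model bid by agent $i_k$. It computes the mean control $m_k\in\mathbb R^T$ of this policy under that model, and sets
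$$\lambda_{k+1}:=\lambda_k+\eta m_k,\qquad \eta:=\frac1{K\sqrt n}.\tag{4}$$

In real time, agent $i_k$ bids its observations. The ISO applies the selected policy to these bids and charges $\lambda_k\cdot u_{i_k}$. Each reserve agent $j$ is assigned
$$u_j(t):=-\frac1M\sum_{k=1}^n u_{i_k}(t)$$
and is paid $2KT+K|u_j|^2$. Thus (3) always holds.

**Theorem 1.** *Suppose all agents are $K$-regular. Under the reserve mechanism:*

*(a) Truth-telling of models and observations is dominant, even if all bids and controls are published after each step.*

*(b) The loss is at most $48K^5T\sqrt N$.*

*(c) Each truthful agent has expected net utility at least $\mathbb EJ_i(0,\omega_i)$. The ISO's expected deficit under truth-telling is at most $30K^5T\sqrt N$.*

*Proof.* (a) Fix a priced agent $i$ and any strategies. Condition on the other agents' observations and on all randomization, which are independent of $\omega_i$. The price $\lambda$ of agent $i$ is then fixed, and it does not depend on that agent's bids. The control $u_i(t)$ is a function of $\omega_i(0),\dots,\omega_i(t)$, so it defines a policy. The conditional expected net utility is therefore at most $V_i(\lambda)$, and truth-telling attains this value. Reserve agents have no decisions to make.

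(b) We first bound the prices. The constant control $-\lambda/(2K)$ and (1) give $V_i(\lambda)\ge-KT+|\lambda|^2/(4K)$. Let $s_k\ge|m_k|^2$ be the mean of $|u|^2$ under the $k$-th selected policy. Comparing with the upper bound in (1),
$$\lambda_k\cdot m_k+\frac{s_k}{K}\le2KT-\frac{|\lambda_k|^2}{4K}.\tag{5}$$
Since $\eta\le1/K$, (4) and (5) give
$$|\lambda_{k+1}|^2\le\Big(1-\frac{\eta}{2K}\Big)|\lambda_k|^2+4\eta KT.$$
By induction, $|\lambda_k|^2\le8K^2T$ for all $k$. Using $-\lambda_k\cdot m_k\le K|\lambda_k|^2/2+s_k/(2K)$ in (5), we also get $s_k\le12K^4T$.

We next bound the cost of the reserve. We have $|\sum_km_k|^2=|\lambda_{n+1}|^2/\eta^2\le8K^4Tn$. Given the order, the controls of the priced agents are independent. Hence
$$\mathbb E\Big|\sum_ku_{i_k}\Big|^2\le20K^4Tn.\tag{6}$$
By (1), the total expected utility of the reserve is at least
$$-MKT-20K^5Tn/M\ \ge\ -22K^5T\sqrt N.\tag{7}$$

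The total expected utility of the priced agents is $\sum_k\mathbb E[V_{i_k}(\lambda_k)+\lambda_k\cdot m_k]$. Squaring (4) and summing gives
$$\sum_k\lambda_k\cdot m_k=\frac{|\lambda_{n+1}|^2}{2\eta}-\frac\eta2\sum_k|m_k|^2\ge-6K^3T\sqrt n.\tag{8}$$

It remains to compare $\sum_k\mathbb EV_{i_k}(\lambda_k)$ with $SW^*$. Take any balanced control law $u^*$ whose welfare $W$ is at least $-NKT$. This is no restriction, since the zero control qualifies. Let $W_i:=\mathbb EJ_i(u_i^*,\omega_i)$ and $\mu_i:=\mathbb Eu_i^*$. By (3) and (1),
$$\sum_i\mu_i=0,\qquad\sum_i|\mu_i|^2\le2K^2TN.$$
Given the other agents' observations, $u_i^*$ is a policy. So $V_i(\lambda)\ge W_i-\lambda\cdot\mu_i$ for every $\lambda$.

If $|\lambda|^2\le8K^2T$, then (1) gives $W_i-\lambda\cdot\mu_i\le KT+K|\lambda|^2/4\le3K^3T$. Apply this to the reserve agents. Writing $\bar W$ and $\bar\mu$ for averages over the priced agents, we obtain
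$$n(\bar W-\lambda\cdot\bar\mu)\ge W-3K^3TM.\tag{9}$$

Let $\bar\mu_k$ be the average of $\mu_{i_k},\dots,\mu_{i_n}$. The variance formula for sampling without replacement gives
$$\mathbb E|\bar\mu_k-\bar\mu|^2\le\frac{6K^2T}{n-k+1}.$$
Given $i_1,\dots,i_{k-1}$, the price $\lambda_k$ is fixed and $i_k$ is uniform on the remaining agents. By the Cauchy-Schwarz inequality,
$$\mathbb EV_{i_k}(\lambda_k)\ge\bar W-\mathbb E[\lambda_k\cdot\bar\mu_k]\ge\mathbb E[\bar W-\lambda_k\cdot\bar\mu]-\frac{7K^2T}{\sqrt{n-k+1}}.$$
Summing over $k$ and using (9),
$$\sum_k\mathbb EV_{i_k}(\lambda_k)\ge W-3K^3TM-14K^2T\sqrt n\ge W-20K^3T\sqrt N.$$
Adding (7) and (8), and taking the supremum over $u^*$, proves (b).

(c) A truthful priced agent obtains $V_i(\lambda)\ge\mathbb EJ_i(0,\omega_i)$. By (1), a reserve agent obtains at least $2KT-\mathbb E\xi_i\ge KT\ge\mathbb EJ_i(0,\omega_i)$. By (6) and (8), the expected deficit is at most $2KTM+20K^5Tn/M+6K^3T\sqrt n\le30K^5T\sqrt N$. ∎

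## V. The Square-Root Lower Bound

The reserve mechanism never revises its prices, and it ignores the needs of about $\sqrt N$ agents. We now show that in the worst case no mechanism does better by more than a constant factor.

The hard instance is an LQG market, denoted $\mathcal M(\delta,\rho)$, where $0<\delta\le1$, $0\le\rho\le1$, and $T$ is even. Every agent has one-step utility $-\frac12(u_i(t)-x_i(t))^2$, so its state is its desired consumption. At each even time $t$, agent $i$ observes

- a fresh state $x_i(t)=\alpha_i\sim\mathcal N(0,1)$,
- a drift $d_i\sim\mathcal N(0,\delta^2)$, and
- an input gain $b_i$, uniform on $(-\rho,\rho)$, with $b_i=0$ if $\rho=0$.

Its next state is
$$x_i(t+1)=d_i+b_iu_i(t)+z_i,\qquad z_i\sim\mathcal N(0,1).$$
All these variables are independent and are redrawn for each pair of steps. The ISO knows their distributions. The agents are $12$-regular, with $\xi_i$ equal to the sum of $\alpha_i^2+(d_i+z_i)^2$ over the pairs.

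To treat this market and general LQG systems together, we say that identical agents have *two-step form at time $t$* if the following two conditions hold.

(i) The observation at time $t$ is $\theta_i=(\alpha_i,\beta_i)$. Here $\alpha_i\sim\mathcal N(0,1)$, and the vector $\beta_i$ takes values in an open set $\Omega$ on which it has a continuous positive density. The observation at time $t+1$ has a component $z_i\sim\mathcal N(0,1)$. The variables $\alpha_i,\beta_i,z_i$ are independent of each other and of the agent's remaining observations.

(ii) Let $H_i$ denote the agent's observations and controls before time $t$. For constants $c,c'>0$,
$$J_i=-\tfrac12\big(c\,e_i^2+c'f_i^2\big)+J_i',$$
where
$$e_i:=u_i(t)-\alpha_i-\varphi(H_i,\beta_i),\qquad f_i:=u_i(t+1)-z_i-\psi(H_i,\beta_i,u_i(t)).$$
For given controls, $J_i'$ does not involve $\theta_i$. The functions $\varphi$ and $\psi$ are affine in $\beta_i$. The gradient $\nabla_\beta\varphi$ is constant, and $\nabla_\beta\psi=v+u_i(t)v'$ for constant vectors $v,v'$.

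We test agent $i$ against simple opponents. For a Borel set $E\subseteq\mathbb R$ and $\varepsilon\in\mathbb R$, let $\sigma(E,\varepsilon)$ be the following profile. Every $j\ne i$ is truthful, except that if $u_i(t)\in E$, it behaves from time $t+1$ on as if $z_j$ were $z_j+\varepsilon$. We call $\sigma(\mathbb R,\varepsilon)$ a *constant bias*, and it requires no observation of agent $i$. All sets $E$ are available when the dispatch is public.

Below, expectations are taken under truth-telling. The controls, $e_i$ and $f_i$ are assumed square-integrable, since otherwise the loss in our applications is infinite. Let
$$Z_i:=\frac1{\sqrt N}\sum_{j\ne i}z_j,\qquad\kappa:=\min_y\mathbb E|\alpha_i-y|=\sqrt{2/\pi}.$$

**Lemma 1.** *Assume two-step form. If truth-telling is optimal for agent $i$ against $\sigma(E,\varepsilon)$ for every $\varepsilon$, then*
$$\mathbb E\big[\,1\{u_i(t)\in E\}\,f_iZ_i\,(v+u_i(t)v')\ \big|\ H_i,\alpha_i,\beta_i\big]$$
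*is almost surely a function of $(H_i,\beta_i)$ alone.*

*Proof.* We drop the index $i$. Put
$$\Lambda_\varepsilon:=\exp\Big(\varepsilon\sum_{j\ne i}z_j-\tfrac12(N-1)\varepsilon^2\Big)\quad\text{if }u(t)\in E,$$
and $\Lambda_\varepsilon:=1$ otherwise. The law of the agent's observations, controls and payments under $\sigma(E,\varepsilon)$ is obtained by weighting the truthful law by $\Lambda_\varepsilon$. The $z_j$ are independent of the history through time $t$. So $\Lambda_\varepsilon$ has conditional mean one given that history, and $\Lambda_\varepsilon$ and $\Lambda_\varepsilon u(t)$ are square-integrable.

Regard $q(\theta):=\frac12(ce^2+c'f^2)$ as a function of $\theta$, with the controls and the other observations fixed. It is quadratic, and its Hessian has norm at most $C(1+u(t)^2)$ for a constant $C$. Fix an event $A$ determined by $H$, and let
$$\Phi_\varepsilon(\theta):=\mathbb E[1_A\Lambda_\varepsilon(J-p)\mid\theta],\qquad G_\varepsilon(\theta):=-\mathbb E[1_A\Lambda_\varepsilon\nabla q(\theta)\mid\theta].$$
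Both are locally integrable on $\mathbb R\times\Omega$.

Suppose that on $A$ the agent observes $\theta+h$ but behaves from time $t$ on as if it had observed $\theta$. It then receives the controls and payments of an agent who observed $\theta$, and its utility differs from that agent's by $q(\theta)-q(\theta+h)$. So for each $h$, and almost every $\theta$ with both points in $\mathbb R\times\Omega$,
$$\Phi_\varepsilon(\theta+h)\ge\Phi_\varepsilon(\theta)+G_\varepsilon(\theta)\cdot h-C|h|^2\,\mathbb E[1+u(t)^2\mid\theta].\tag{10}$$
Indeed, if (10) failed on a set of positive measure, deviating on a compact subset of positive measure would be profitable.

Multiply (10) by a smooth, compactly supported $\chi\ge0$ and integrate, using $\int\chi(\theta)\Phi_\varepsilon(\theta+h)\,d\theta=\int\chi(\theta-h)\Phi_\varepsilon(\theta)\,d\theta$. Divide by $|h|$ and let $h\to0$ along opposite directions. This gives $-\int\Phi_\varepsilon\nabla\chi=\int\chi G_\varepsilon$. Thus $G_\varepsilon=\nabla\Phi_\varepsilon$ in the sense of distributions, and its components satisfy
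$$\partial_\alpha G_\varepsilon^\beta=\nabla_\beta G_\varepsilon^\alpha.\tag{11}$$
Since $e$ is determined by time $t$, these components are
$$G_\varepsilon^\alpha=c\,\mathbb E[1_Ae\mid\theta],\qquad G_\varepsilon^\beta=G_\varepsilon^\alpha\nabla_\beta\varphi+c'\,\mathbb E[1_A\Lambda_\varepsilon f\,(v+u(t)v')\mid\theta].$$

The component $G_\varepsilon^\alpha$ does not depend on $\varepsilon$. Subtracting the case $\varepsilon=0$ from (11), we find that
$$\mathbb E[1_A(\Lambda_\varepsilon-1)f\,(v+u(t)v')\mid\theta]$$
has zero derivative in $\alpha$. It is therefore almost surely a function of $\beta$.

As $\varepsilon\to0$, the ratio $(\Lambda_\varepsilon-1)/(\varepsilon\sqrt N)$ tends to $1\{u(t)\in E\}Z$ in $L^2$. By independence, this remains true after multiplication by $u(t)$. Let $X$ be the random vector inside the expectation in the lemma. Passing to the limit in $L^1$ gives $\mathbb E[1_AX\mid\alpha,\beta]=\mathbb E[1_AX\mid\beta]$. This holds for every $A$, and $\alpha$ is independent of $(H,\beta)$. Hence $\mathbb E[X\mid H,\alpha,\beta]=\mathbb E[X\mid H,\beta]$. ∎

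The next lemma turns this restriction into a cost that is linear in each agent's share of the imbalance.

**Lemma 2.** *Assume two-step form, and suppose that either*

*(a) $v$ and $v'$ are linearly independent, and truth-telling is optimal for every agent against every constant bias, or*

*(b) $v\ne0$, $v'=0$, the dispatch is public, and truth-telling is dominant.*

*Then*
$$L:=\tfrac12\sum_i\mathbb E[ce_i^2+c'f_i^2]\ \ge\ \kappa\sqrt{cc'N}-O(N^{1/4}),$$
*where the implied constant depends only on $c$ and $c'$.*

*Proof.* Fix $i$. We claim that
$$\nu_0:=\mathbb E[f_iZ_i\mid H_i,\theta_i]\quad\text{and}\quad\nu_1:=\mathbb E[u_i(t)f_iZ_i\mid H_i,\theta_i]$$
are functions of $(H_i,\beta_i)$ alone. In case (a), Lemma 1 with $E=\mathbb R$ says this of $\nu_0v+\nu_1v'$, and linear independence gives the claim. In case (b), Lemma 1 says it of $\mathbb E[g(u_i(t))f_iZ_i\mid H_i,\theta_i]$ for every indicator $g$, and hence for every simple $g$. Dominated convergence extends it to $g(u)=u$, because $u_i(t)Z_i$ and $f_i$ are square-integrable.

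It follows that $\mathbb E[e_if_iZ_i\mid H_i,\theta_i]=\nu_1-(\alpha_i+\varphi)\nu_0$, where $\alpha_i$ is independent of $(\nu_0,\nu_1,\varphi)$. Therefore
$$\mathbb E|e_if_iZ_i|\ge\mathbb E|\nu_1-(\alpha_i+\varphi)\nu_0|\ge\kappa\,\mathbb E|\nu_0|\ge\kappa\,|\mathbb E f_iZ_i|.$$
Since $Z_i$ is independent of $e_i$ and $\mathbb EZ_i^2\le1$,
$$\tfrac12\mathbb E[ce_i^2+c'f_i^2]\ge\tfrac12\mathbb E[ce_i^2Z_i^2+c'f_i^2]\ge\kappa\sqrt{cc'}\,|\mathbb Ef_iZ_i|.\tag{12}$$

Now we use balance. By (3), $\sum_if_i$ equals $-\sum_iz_i$ plus a term determined by time $t$. Let $\bar Z:=N^{-1/2}\sum_jz_j=Z_i+z_i/\sqrt N$. Then $\sum_i\mathbb Ef_i\bar Z=-\sqrt N$, and by the Cauchy-Schwarz inequality,
$$\sum_i|\mathbb Ef_iZ_i|\ge\sqrt N-\frac1{\sqrt N}\sum_i|\mathbb Ef_iz_i|\ge\sqrt N-\sqrt{2L/c'}.$$
Summing (12) gives $L\ge\kappa\sqrt{cc'N}-\kappa\sqrt{2cL}$. Either $L\ge\kappa\sqrt{cc'N}$, or the last term is $O(N^{1/4})$. ∎

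**Theorem 2.** *Consider any mechanism for $\mathcal M(\delta,\rho)$. Suppose that either*

*(a) $\rho>0$, and truth-telling is optimal for every agent against every constant bias at every even time $t$, or*

*(b) $\rho=0$, the dispatch is public, and truth-telling is dominant.*

*Then the loss is at least*
$$T\sqrt{\frac N{2\pi}}-O(TN^{1/4}),$$
*with an absolute implied constant.*

*Proof.* The market has two-step form at each even $t$, with $c=c'=1$, $\varphi=0$ and $\psi=d_i+b_iu_i(t)$. In case (a), take $\beta_i=(d_i,b_i)$, $v=(1,0)$ and $v'=(0,1)$. In case (b), take $\beta_i=d_i$, $v=1$ and $v'=0$. Applying Lemma 2 to each of the $T/2$ pairs, the welfare is at most $-\frac T2\kappa\sqrt N+O(TN^{1/4})$.

For comparison, consider the balanced law $u_i(t)=x_i(t)-\bar x(t)$, where $\bar x$ is the average state. It costs $\frac N2\mathbb E\bar x(t)^2$ at time $t$. The states are centered and uncorrelated across agents. Their variance is $1$ at even times and at most $3$ at odd times. Hence $SW^*\ge-T$. ∎

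Constant biases are available whatever the ISO discloses. So for fixed $K\ge12$ and even $T$, Theorems 1 and 2 show that the least worst-case loss over $K$-regular agents is $\Theta(T\sqrt N)$ as $N\to\infty$.

The bound does not depend on how small $\delta$ and $\rho$ are. By contrast, at $\delta=\rho=0$ the steps decouple and there is no loss. One can then run a Groves mechanism at each step, with the free term chosen so that a truthful agent's expected net utility is zero for all bids of the others.

Case (a) also covers backward-induction dominance in the style of [1], [2]. By this we mean that the truth is optimal at each time, whatever the others then know and bid, provided that all later bids are true. Suppose parameters are bid when they are learned and the state is bid at every time. An agent with drift $d_j+\varepsilon$ who bids $d_j$, and then bids its true state, sends the same bids as an agent with drift $d_j$ and a constant bias. So no deviation that begins at time $t$ is profitable against a constant bias, and the proof of Lemma 1 uses no other deviations. For large $N$, such a mechanism therefore cannot elicit the state equations in this market and remain efficient.

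We now turn to known parameters. Consider identical agents with vector states and
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t).$$
The initial states and noises are independent centered Gaussians with nonsingular covariances. The one-step utility is a negative semidefinite quadratic form in $(x,u)$ that is strictly concave in $u$. Completing squares in the Riccati recursion gives a constant $J^\circ$, weights $c_t>0$ and gains $k_t$ such that
$$\mathbb EJ_i=J^\circ-\tfrac12\sum_tc_t\,\mathbb E\big(u_i(t)-k_t^\top x_i(t)\big)^2\tag{13}$$
for all square-integrable controls that do not anticipate the agent's noise. These agents are regular, because $J_i$ is a quadratic form in $(u_i,\omega_i)$ that is negative definite in $u_i$.

**Theorem 3.** *For these agents, suppose that the last nonzero gain is $k_{t+1}$ with $t\ge0$, and that $k_t$ and $A^\top k_{t+1}$ are linearly independent. Let*
$$s^2:=\operatorname{Var}\big(k_t^\top\omega_i(t)\mid k_{t+1}^\top A\,\omega_i(t)\big),\qquad\tau^2:=\operatorname{Var}\big(k_{t+1}^\top w_i(t)\big).$$
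*If the dispatch is public, every mechanism with dominant truth-telling has loss at least*
$$s\tau\sqrt{2c_tc_{t+1}N/\pi}-O(N^{1/4}).$$
*For a fixed system of this kind, the least loss is therefore $\Theta(\sqrt N)$.*

*Proof.* By (13), replacing $J_i$ by $-\frac12\sum_rc_r(u_i(r)-k_r^\top x_i(r))^2$ changes neither incentives nor losses. The hypotheses give $s,\tau>0$. Define
$$s\alpha_i:=k_t^\top\omega_i(t)-\mathbb E\big[k_t^\top\omega_i(t)\mid k_{t+1}^\top A\,\omega_i(t)\big],\qquad\tau z_i:=k_{t+1}^\top w_i(t).$$
Complete $\alpha_i$ to linear coordinates $(\alpha_i,\beta_i)$ for $\omega_i(t)$, where $\beta_i$ is independent of $\alpha_i$ and has first entry $k_{t+1}^\top A\,\omega_i(t)$. Similarly, split $w_i(t)$ into $z_i$ and an independent remainder.

Measure $u_i(t)$ in units of $s$ and $u_i(t+1)$ in units of $\tau$, which preserves (3). The vector $x_i(t)-\omega_i(t)$ is a function of $H_i$. The utility terms before time $t$ and after time $t+1$ do not involve $\omega_i(t)$. So the agents have two-step form with
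$$c=c_ts^2,\qquad c'=c_{t+1}\tau^2,\qquad v=(1/\tau,0,\dots,0),\qquad v'=0.$$
Since $J_i'\le0$, the welfare is at most $-L$, and Lemma 2(b) applies.

Under the balanced law $u_i(r)=k_r^\top(x_i(r)-\bar x(r))$, the average $\bar x$ follows the uncontrolled dynamics and has covariance $O(1/N)$. Hence $SW^*\ge-O(1)$, which proves the lower bound. Theorem 1 gives the upper bound. ∎

The rank condition says that news can move present and future demand separately. For example, take a load with two thermal time constants: $A=\operatorname{diag}(a_1,a_2)$ with $0<a_1<a_2<1$, $B=(1,1)^\top$, one-step utility $-|x|^2-u^2$, and $T\ge3$. Then $t=T-3$, and the condition reduces to linear independence of $(I+A^2)B$ and $AB$. It holds because their determinant is $(a_2-a_1)(1-a_1a_2)\ne0$.

## VI. The Randomized Reserve

We now attain the constant in Theorem 2. The construction follows the equality case of (12). An agent that absorbs imbalance should first receive the median demand, which is zero, and its share should be proportional to the demand it gave up.

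In $\mathcal M(\delta,\rho)$, split the agents into a *backup* of size $M:=\lceil N^{1/3}\rceil$, a *pool* of size $\ell:=\lceil N^{2/3}\rceil$, and $n$ remaining *priced* agents. We take $N$ large enough that $n\ge2$. Bids at each step are simultaneous. Bids and payments are confidential, while the dispatch may be public. The same rules apply in every pair of steps, which we label $0$ and $1$.

A priced agent bids $(\hat\alpha_i,\hat d_i,\hat b_i)$ at step $0$ and its state $\hat x_i$ at step $1$. With $\gamma:=1+\rho^2/3$ and sums over the other priced agents, its prices are
$$\lambda_i(0):=\frac1{n-1}\sum_{j\ne i}\hat\alpha_j,\qquad\lambda_i(1):=\frac1{\gamma(n-1)}\sum_{j\ne i}(\hat d_j+\hat b_j\hat\alpha_j).$$
It is assigned the optimal response to these prices,
$$u_i(0):=\hat\alpha_i-\lambda_i(0)-\hat b_i\lambda_i(1),\qquad u_i(1):=\hat x_i-\lambda_i(1).$$
It pays $\lambda_i\cdot u_i+V(\lambda_i)$, where $V$ is the value (2) for one pair of steps. Let $Y$ be the sum of the priced agents' controls at step $1$.

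A pool agent bids $\hat\alpha_i$ and then $\hat x_i$. At step $0$ it is *called*, by an independent coin, with probability
$$P(\hat\alpha_i):=\min\{1,\ \zeta/|\hat\alpha_i|\},\qquad\zeta:=\sqrt N/\ell.$$
Let $C_i$ be the indicator of this event. The agent is assigned
$$u_i(0):=(1-C_i)\hat\alpha_i,\qquad u_i(1):=\hat x_i+D_i,\qquad D_i:=-\frac{C_iY}{\ell P(\hat\alpha_i)}.$$
Its mean control at step $0$ is $S(\hat\alpha_i)$, where $S(a):=\operatorname{sign}(a)\max\{|a|-\zeta,0\}$. It pays
$$\hat\alpha_iS(\hat\alpha_i)-\tfrac12S(\hat\alpha_i)^2-\tfrac12u_i(0)^2-\hat x_iD_i-\tfrac12D_i^2.$$

The backup agents do not bid. They share the remaining imbalance equally at both steps.

**Theorem 4.** *In $\mathcal M(\delta,\rho)$, with confidential bids and payments, the randomized reserve makes truth-telling dominant. Its loss is at most*
$$T\sqrt{\frac N{2\pi}}+O(TN^{1/3}),$$
*with an absolute implied constant. The leading constant of Theorem 2 is therefore exact in both cases.*

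*Proof.* For dominance, we show that an agent's expected net utility in each pair of steps is at most a fixed constant, and that truth-telling attains this constant whatever the past and the others' strategies. Summing over the pairs then gives the claim. Throughout, condition on the past and on the other agents' observations, randomization and coins.

For a priced agent, $\lambda_i$ is then fixed and $u_i$ is a policy. Its expected net utility is at most $V(\lambda_i)-V(\lambda_i)=0$, with equality under truth-telling.

For a pool agent, expanding the squares gives the net utility
$$-\tfrac12\alpha_i^2+\Big[\alpha_iu_i(0)-\hat\alpha_iS(\hat\alpha_i)+\tfrac12S(\hat\alpha_i)^2\Big]-\tfrac12(\hat x_i-x_i(1))^2+x_i(1)D_i.$$
Averaged over the agent's coin, the bracket equals $\frac12S(\hat\alpha_i)^2+S(\hat\alpha_i)(\alpha_i-\hat\alpha_i)$. The function $\frac12S^2$ is convex with derivative $S$. So this average is at most $\frac12S(\alpha_i)^2$, with equality at $\hat\alpha_i=\alpha_i$. The next term is at most zero, with equality under truth-telling.

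The last term vanishes unless the agent is called. If it is called, then $u_i(0)=0$ and $x_i(1)=d_i+z_i$. Moreover, the whole dispatch at step $0$ is then unaffected by its bid. However the other agents react to that dispatch, $Y$ takes a value $Y^\circ$ that is fixed by our conditioning. Averaging over the coin cancels the factor $P(\hat\alpha_i)$ and leaves $-(d_i+z_i)Y^\circ/\ell$, which has mean zero. The expected net utility is thus at most $\frac12\mathbb E[S(\alpha_i)^2-\alpha_i^2]$, with equality under truth-telling.

For the loss, note that $SW^*\le0$. It suffices to bound the total expected cost in one pair of steps under truth-telling.

*Priced agents.* Their prices have second moments $O(1/n)$, so their total cost is $O(1)$. Summing their controls gives
$$\sum_iu_i(0)=-\sum_ib_i\lambda_i(1),$$
$$Y=\sum_iz_i-\sum_ib_i\lambda_i(0)-\sum_i\big(b_i^2-\rho^2/3\big)\lambda_i(1).$$
Each sum involving prices has the form $\frac1{n-1}\sum_{i\ne j}X_iX_j'$, where the pairs $(X_i,X_i')$ are independent, identically distributed and centered. On squaring, only products with the same two indices have nonzero mean, so the second moment is $O(1)$. These sums are independent of the $z_i$. Hence $\mathbb EY^2\le N+O(1)$.

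*Pool.* We have $\mathbb E[\alpha_i^2P(\alpha_i)]\le\kappa\zeta$ and $\mathbb E[1/P(\alpha_i)]\le1+\kappa/\zeta$. The variable $Y$ is independent of the pool's observations and coins. The pool's cost is therefore at most
$$\frac{\ell\kappa\zeta}{2}+\frac{\mathbb EY^2}{2\ell}\Big(1+\frac\kappa\zeta\Big)=\kappa\sqrt N+O(N^{1/3}).$$

*Backup.* The pool's controls at step $0$ are independent and centered, so the remaining imbalance has second moment $O(\ell)$. At step $1$ the remaining imbalance is
$$\sum_{\text{pool}}x_i(1)+Y\Big(1-\frac1\ell\sum_{\text{pool}}\frac{C_i}{P(\alpha_i)}\Big).$$
The first term has second moment $O(\ell)$. The weights $C_i/P(\alpha_i)$ are independent with mean one, so the second term has second moment at most $\mathbb EY^2(1+\kappa/\zeta)/\ell=O(\sqrt N)$. The backup's cost is therefore $O(M+\ell/M)=O(N^{1/3})$.

Adding the three costs and multiplying by $T/2$ completes the proof. ∎

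## VII. Concluding Remarks

For independent regular agents, dominant truth-telling can always be obtained at a loss of $O(T\sqrt N)$, and this order is necessary in the worst case. The necessity already appears for LQG agents, either through private state equations or through vector states with a public dispatch. The optimal order is reached by a reserve whose size matches the standard deviation of the aggregate disturbance. This gives an incentive-based reason for holding operating reserves.

Some limits should be noted. Our mechanisms use unconstrained controls and may run a deficit. Theorem 3 does not cover scalar agents with known parameters or a confidential dispatch, and we have shown its constant to be exact only for the two-step market $\mathcal M(\delta,0)$. Hard capacity limits and correlated private disturbances are not treated.
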